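# From Optimal Subproblems to Global Optimality in k-means Clustering and Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact algorithms for k-means are affordable only for a few clusters. One can try to extend their reach by applying them to subproblems. Call a $k$-clustering *$t$-optimal* if any $t$ of its clusters form a globally optimum clustering of their union. We study the worst ratio between the error of such a clustering and the global optimum. For $t=2<k$ it is unbounded. For $3\le t\le k$ it is $O(k^2/t^2)$ in all dimensions, and we construct datasets of polynomial size and growing dimension with ratio $k^{2-o(1)}$ whenever $t=k^{o(1)}$. In every fixed dimension $d\ge2$ the worst ratio is $\Theta(k/t)$. For discretization, that is, for $d=1$, it is $1+\Theta(1/t)$ when $k\ge 8t$. No complexity assumption is used.

## 1 Introduction

Let $S$ be a dataset of $n$ points in $\mathbb R^d$, with repetitions allowed. The k-means problem asks for a partition of $S$ into clusters $S_1,\dots,S_k$ that minimizes the squared error

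$$f=\sum_{i=1}^k\sum_{p\in S_i}\|p-q_i\|^2,$$

where the centroid $q_i$ is the mean of $S_i$. We write $f^*$ for the minimum.

Lloyd's heuristic [12] gives no guarantee on $f/f^*$. The global optimum can be found in $O(n^{dk+1})$ operations by enumerating Voronoi partitions [9]. Gómez, Tîrnăucă, Balcázar, Montaña and Castillo Villar [6] refine this enumeration, with special attention to two clusters and to one dimension. They also reduce $k$-clustering to 2-clustering by combining the candidates obtained for pairs of centroids. The combination step keeps $k$ in the exponent of $n$, and this is probably unavoidable: the problem is W[1]-hard in $k$ for every fixed $d\ge3$ [3].

How much of the guarantee survives if the combination step is dropped? In a globally optimum clustering, any $t$ clusters are an optimum clustering of their own union. This property, which we call $t$-optimality, can be tested with $\binom kt$ calls to an exact algorithm for $t$ clusters, and a failed test yields a better clustering.

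Reoptimizing small groups of clusters is an established heuristic; the closest earlier work is that of Taillard [14]. The notion of $t$-optimality describes the best such a method can enforce, since every group is examined and solved exactly. In particular, a 3-optimal clustering cannot be improved by Hartigan's single-point transfers [15], nor by merging two clusters and splitting a third.

Let $\rho_d(k,t)$ be the least number such that $f\le\rho_d(k,t)f^*$ for every $t$-optimal $k$-clustering in $\mathbb R^d$, and let $\rho(k,t)=\sup_d\rho_d(k,t)$. Pairs give no guarantee at all. For $3\le t\le k$ we prove the following bounds.

| Dimension | Lower bound | Upper bound |
|---|---|---|
| fixed $d\ge2$ | $(k-2)/(8t)$ | $d^{O(d)}\,k/t$ |
| arbitrary | $k^2\exp(-46\sqrt{\ln k\ln t})$ | $O(k^2/t^2)$ |
| $d=1$ | $1+1/(4t)$, if $k\ge8t$ | $1+O(1/t)$ |

Thus triples already give a guarantee independent of the number of points and of the dimension. However, even in the plane, a constant guarantee requires subproblems containing a constant fraction of all the clusters. We know of no earlier bounds on these ratios for $3\le t<k$, not even a proof that they are finite.

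These results contrast with those for local search that swaps a few centers and then reassigns *all* the points. That method achieves ratio $9+\varepsilon$ in any dimension [10] and $1+\varepsilon$ in fixed dimension [4, 5]. In our examples a new center would help many clusters, each by a small amount, and no subproblem sees enough of the benefit.

The case $d=1$ is the discretization problem of [6]. It can be solved exactly in polynomial time (see [7]), so our interest in it is structural. It is the only dimension in which subproblems of bounded size give a bounded ratio.

## 2 Preliminaries

For a nonempty multiset $X$, let $\bar X$ be its mean and $e(X)=\sum_{p\in X}\|p-\bar X\|^2$. For every point $c$,

$$\sum_{p\in X}\|p-c\|^2=e(X)+|X|\,\|\bar X-c\|^2. \tag{1}$$

Hence moving the center of $X$ from $c$ to $\bar X$ saves $\|\sum_{p\in X}(p-c)\|^2/|X|$.

**Definition 1.** A partition into nonempty clusters $S_1,\dots,S_k$ is *$t$-optimal* if, for every set $T$ of at most $t$ indices, no assignment of $\bigcup_{i\in T}S_i$ to $|T|$ centers has error below $\sum_{i\in T}e(S_i)$.

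In this section and in all the upper bounds, we fix $3\le t\le k$ and a $t$-optimal partition. It is numbered so that the sizes $n_i=|S_i|$ are nondecreasing. We also fix globally optimum centers $o_1,\dots,o_k$. Let $O_j$ consist of the points whose nearest such center is $o_j$, with ties going to the smaller index.

Put $\delta_{ih}=\|q_i-q_h\|$. By 2-optimality, each point is at least as close to its own centroid as to any other. So, for $p\in S_h$, $i\ne h$ and any $x\in\mathbb R^d$,

$$(p-q_i)\cdot(q_h-q_i)\ge\tfrac12\delta_{ih}^2,\qquad \|x-q_h\|^2-\|x-q_i\|^2\le2\delta_{ih}\|x-p\|. \tag{2}$$

The second inequality holds because its left side is affine in $x$, has gradient of norm $2\delta_{ih}$, and is nonpositive at $p$.

### 2.1 The Price of a Centroid

Define

$$\mu=\min_{i\ne h}n_i\delta_{ih}^2,\qquad G_i(c)=\sum_{p\in S_i}\max\{0,\ \|p-q_i\|^2-\|p-c\|^2\}.$$

Here $\mu$ is the least cost of sending a whole cluster to another centroid, and $G_i(c)$ is what $S_i$ would gain from an additional center $c$.

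**Lemma 1.** *For every $c$, we have $G_i(c)\le12\mu$ for all $i$, and $\sum_iG_i(c)\le15k\mu/t$.*

*Proof.* Let $n_a\delta_{ab}^2=\mu$, and let $T$ be a set of $t-2$ indices other than $a,b$. In the subproblem $T\cup\{a,b\}$, replace $q_a$ by $c$ and send $S_a$ to $q_b$. Optimality gives $G_b(c)+\sum_{i\in T}G_i(c)\le\mu$. Thus $G_i(c)\le\mu$ for $i\ne a$. Averaging over $T$ gives

$$\sum_{i\ne a}G_i(c)\le\frac{k-2}{t-2}\,\mu\le\frac{3k}{t}\,\mu .$$

It remains to show $G_a(c)\le12\mu$. If $G_a(c)>0$, the centers $c$ and $q_a$ split $S_a$ into two nonempty parts $X,Y$, named so that $|Y|\ge|X|$. By (1),

$$G_a(c)\le g:=|X|\,\|\bar X-q_a\|^2+|Y|\,\|\bar Y-q_a\|^2 .$$

The second term is at most $g/2$, since $|X|\,\|\bar X-q_a\|=|Y|\,\|\bar Y-q_a\|$. Give $X$ its own centroid and send $Y$ to $q_b$. By 2-optimality,

$$g\le|Y|\,\|\bar Y-q_b\|^2\le(\sqrt{g/2}+\sqrt\mu)^2,$$

so $g\le12\mu$. □

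If $\mu=0$, applying the lemma to each $o_j$ gives $f=f^*$. From now on we assume $\mu>0$.

### 2.2 Matching Clusters with Optimum Centers

Put $\ell_i=\sqrt{\mu/n_i}$, so that $\delta_{ih}\ge\max(\ell_i,\ell_h)$ for $i\ne h$. Fix $0<\varepsilon\le1/50$. A point of $S_i\cap O_j$ is *tight* if it lies within $\varepsilon\ell_i$ of $o_j$. Let $\pi_{ij}$ be the number of tight points of $S_i\cap O_j$, divided by $n_i$.

We say that $S_i$ *owns* $O_j$ if $\pi_{ij}>1/2$. This is a variant of the notion of capture in [2].

**Lemma 2.** *Suppose that $S_i$ owns $O_j$, and let $p\in S_h$ with $h\ne i$. Then*

$$\|o_j-q_i\|\le3\delta_{ih},\qquad \delta_{ih}\le16\|p-o_j\|,\qquad \|p-q_h\|\le11\|p-o_j\|.$$

*In particular, $\pi_{hj}=0$.*

*Proof.* Write $\delta=\delta_{ih}$. Let $X$ consist of the tight points of $S_i\cap O_j$, and put $x=\bar X$, so that $\|x-o_j\|\le\varepsilon\delta$. Let $\sigma=\|x-q_h\|^2-\|x-q_i\|^2$.

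Sending $X$ to $q_h$ costs $|X|\sigma$. If $X\ne S_i$, recentering the rest of $S_i$ saves $|X|^2\|x-q_i\|^2/(n_i-|X|)$, which is at least $|X|\,\|x-q_i\|^2$. Therefore $\sigma\ge\|x-q_i\|^2$. This also holds if $X=S_i$, since then $x=q_i$.

It follows that $\|x-q_h\|\ge\sqrt2\|x-q_i\|$, so $\|x-q_i\|\le(1+\sqrt2)\delta$. This gives the first claim.

It also follows that $\|x-q_h\|^2\le2\sigma$ and $\delta^2\le(1+\sqrt2)^2\sigma\le6\sigma$. By (2), $\sigma\le2\delta\|x-p\|$. Hence

$$\delta\le12\|x-p\|,\qquad \|x-q_h\|\le7\|x-p\|,\qquad \|p-q_h\|\le8\|x-p\|.$$

Moreover, $\|x-p\|\le\|p-o_j\|+12\varepsilon\|x-p\|$, so $\|x-p\|\le\frac43\|p-o_j\|$. The other two inequalities follow.

A tight point of $S_h\cap O_j$ would lie within $\delta/50$ of $o_j$, contradicting the second inequality. □

Ownership is therefore a partial matching. Let $s$ be the number of clusters that own nothing, which is also the number of unowned sets $O_j$. Let $\Pi$ be the $s\times s$ submatrix of $(\pi_{ij})$ on these rows and columns. Its entries are at most $1/2$. We call $\varepsilon$ *adequate* if $s\mu\le16f^*/\varepsilon^2$.

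**Lemma 3.** *If $\varepsilon$ is adequate, then $f\le\bigl(242+480k/(t\varepsilon^2)\bigr)f^*$. Otherwise $s\ge1$, and the entries of $\Pi$ sum to more than $15s/16$.*

*Proof.* We bound the contributions to $f$ of three kinds of points.

1. The points of an unowned $O_j$ contribute at most their contribution to $f^*$ plus $\sum_iG_i(o_j)\le15k\mu/t$.
2. A point of an owned $O_j$ that lies outside the owner contributes at most $121$ times its contribution to $f^*$, by Lemma 2.
3. Suppose that $S_i$ owns $O_j$, and let $Y=S_i\cap O_j$. Since $|Y|>n_i/2$, the Cauchy–Schwarz inequality gives
$$|Y|\,\|\bar Y-q_i\|^2=\frac1{|Y|}\Big\|\sum_{p\in S_i\setminus Y}(p-q_i)\Big\|^2\le\sum_{p\in S_i\setminus Y}\|p-q_i\|^2 .$$
The points on the right are of the first two kinds, and $e(Y)$ is at most the contribution of $Y$ to $f^*$.

Altogether $f\le242f^*+30sk\mu/t$, which proves the first claim.

A point of $S_i$ that is not tight contributes more than $\varepsilon^2\mu/n_i$ to $f^*$. By Lemma 2, all tight points of a non-owner lie in unowned sets. So the entries of $\Pi$ sum to at least $s-f^*/(\varepsilon^2\mu)$, which proves the second claim. □

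### 2.3 Transfers between Clusters

When two clusters have tight points near the same optimum center, those points are cheap to transfer. Transferring many of them in a common direction would improve the clustering. The next lemma is a version of Hartigan's criterion [15] for such groups of points.

**Lemma 4.** *Put $\gamma=40\varepsilon$.*

*(a) If $\pi_{ij}>0$ and $T$ is a set of at most $t-1$ indices greater than $i$, then $\sum_{h\in T}\pi_{hj}\le\gamma$.*

*(b) If $h>i$, then $\sum_{j:\,\pi_{ij}>0}\pi_{hj}\le\gamma$.*

*Proof.* In either case, let $X$ consist of the tight points counted by the sum, and assume that it is nonempty. The sum is at most $|X|/n_i$, because the sizes are nondecreasing. Let $\delta$ be the largest $\delta_{ih}$ among the clusters $S_h$ that meet $X$.

Each $p\in X\cap S_h$ is within $2\varepsilon\delta$ of a tight point of $S_i$. By (2), sending $p$ from $q_h$ to $q_i$ costs at most $4\varepsilon\delta^2$.

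Next, there is a unit vector $v$ with $(p-q_i)\cdot v\ge(1/2-2\varepsilon)\delta$ for all $p\in X$. In case (b), take the direction of $q_h-q_i$ and use (2). In case (a), take the direction of $o_j-q_i$. This works because all points of $X$ lie within $\varepsilon\delta$ of $o_j$, and one of them is at distance at least $\delta/2$ from $q_i$.

Since $(1/2-2\varepsilon)^2\ge1/5$, recentering $S_i\cup X$ saves at least $\delta^2|X|^2/(5(n_i+|X|))$. The transfer involves at most $t$ clusters, so $|X|/(n_i+|X|)\le20\varepsilon$. This gives $|X|/n_i\le40\varepsilon$. □

## 3 Distance to the Global Optimum

### 3.1 Binary Splitting ($t=2$)

An exact algorithm for two clusters gives no guarantee.

*Example 1.* For small $\eta>0$, consider the clusters $\{0\}$, $\{\eta\}$ and $\{10,11\}$ on the line. Every pair is optimally clustered, but $f=1/2$ and $f^*\le\eta^2/2$. Adding distant singletons shows that $\rho_1(k,2)=\infty$ for all $k\ge3$.

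In the rest of the paper, $3\le t\le k$.

### 3.2 Reducing Lower Bounds to Donors

Our examples for $d\ge2$ have two parts. The first has centroids to spare, although giving one up looks expensive in every subproblem. The second could make good use of those centroids.

**Definition 2.** Let $1\le s<K$ and $\nu,E>0$. A *$(K,s,\nu,E)$-donor* is a dataset partitioned into $K$ clusters with the following properties.

- (D1) Any $u\le t$ of the clusters form the only optimum partition of their union into at most $u$ parts. Every partition of this union into at most $u-j$ parts has error larger by at least $j\nu$.
- (D2) Some $K-s$ centers give the whole dataset an error of at most $E$.

As in the constructions of [16], we use points of large multiplicity to hold centroids in place.

**Lemma 5.** *If there is a $(K,s,\nu,E)$-donor in $\mathbb R^d$, with $d\ge s+1$ and $K<k$, then*

$$\rho_d(k,t)\ge\frac{(k-K)s\nu}{8tE}.$$

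*Proof.* Let $b_0,\dots,b_s$ be orthonormal, and put $R^2=\nu/(2t)$ and $\zeta^2=E/(sk^3)$. Let $M$ be the error of the donor plus $ksR^2$. Choose $\omega>0$ and an integer $W$ such that

$$\omega\le R/(2s),\qquad 2\omega<\sqrt{R^2+\zeta^2}-R,\qquad W\ge M/\omega^2 .$$

For $1\le i\le k-K$, add a *receiver* cluster. It consists of $W$ copies of the *anchor* $i\zeta b_0$ and of the $s$ *light* points $i\zeta b_0+Rb_a$, $1\le a\le s$. Its error is $sR^2(1-1/(W+s))$, which lies between $sR^2/2$ and $sR^2$. Translate the donor to distance more than $\sqrt{2M}$ from all receiver points.

We claim that the resulting partition is $t$-optimal. Take $u_1$ donor clusters and $u_2$ receivers, with $u_1+u_2\le t$. Consider an optimum partition of their union into at most $u_1+u_2$ parts. It places every point with a nearest centroid, and its error is at most $M$. So no part mixes donor and receiver points, and each anchor is within $\omega$ of its centroid.

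Different anchors have different centroids, since $2\omega<\zeta$. Thus the receivers use $u_2+j$ parts for some $j\ge0$, and the donor points use at most $u_1-j$.

Suppose that $j=0$. A light point is within $R+\omega$ of the centroid of its own anchor, and at distance at least $\sqrt{R^2+\zeta^2}-\omega$ from those of the other anchors. So the receivers are unchanged. By (D1), the donor clusters are unchanged too.

Suppose that $j\ge1$. Designate one part for each anchor, containing a copy of it. A light point in a designated part pays at least $(R-\omega)^2>R^2-R^2/s$, and there are at most $ts$ light points. In any of the other $j$ parts, let $x_a\le t$ count the light points with direction $b_a$, and put $x=\sum_ax_a$. If $x>0$, then by (1) these points pay at least

$$xR^2-R^2\sum_ax_a^2/x\ \ge\ xR^2-tR^2 .$$

The receivers therefore pay more than $u_2sR^2-(j+1)tR^2\ge u_2sR^2-j\nu$. They gain less than $j\nu$, while the donor points lose at least $j\nu$. This contradicts optimality and proves the claim.

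We have $f\ge(k-K)s\nu/(4t)$. On the other hand, take as centers the $K-s$ points from (D2), the $k-K$ anchors, and $Rb_1,\dots,Rb_s$. They give $f^*\le E+ks(k\zeta)^2=2E$. □

The proof shows that every subproblem has a unique optimum partition. A small perturbation therefore makes all points distinct while preserving $t$-optimality. In both applications below, all parameters and their reciprocals can be taken polynomially bounded in $k$, so the datasets have $k^{O(1)}$ points.

### 3.3 Fixed Dimension ($d\ge2$)

In fixed dimension, a packing argument limits how many clusters can have their bulk near one optimum center. We include $d=1$ in the next lemma for later use.

**Lemma 6.** *In $\mathbb R^d$, $d\ge1$, the value $\varepsilon=(127d)^{-d}/160$ is adequate.*

*Proof.* Put $R=20\sqrt d\,\ell_i$, and let $v$ be a signed coordinate vector. Each $p\in S_i$ with $(p-q_i)\cdot v\ge R$ contributes at least $R^2$ to $G_i(q_i+Rv)$. By Lemma 1, at most $24d\mu/R^2<n_i/16$ points satisfy this inequality for some $v$. All other points of $S_i$ lie within $20d\ell_i$ of $q_i$.

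Suppose that $\varepsilon$ is not adequate. Delete from $\Pi$ the entries with $\|o_j-q_i\|>21d\ell_i$. This removes at most $1/16$ from each row. By Lemma 3, some column $j$ still has sum greater than $7/8$.

Among the rows with a positive remaining entry in this column, choose $i$ with the smallest $\ell_i$. For any other such row $h$, apply (2) to a tight point of $S_h\cap O_j$. We obtain

$$\delta_{ih}/3\le(1/2-\varepsilon)\delta_{ih}\le\|o_j-q_i\|\le21d\ell_i .$$

The centroids of these rows thus lie within $63d\ell_i$ of $q_i$, and they are at least $\ell_i$ apart. Comparing volumes, there are at most $(127d)^d$ of them.

The first nonzero entry of column $j$ of $\Pi$ is at most $1/2$, and every later entry is at most $40\varepsilon$ by Lemma 4(a). The remaining sum is therefore at most $1/2+40\varepsilon(127d)^d=3/4$, a contradiction. □

**Theorem 1.** *For $d\ge2$ and $3\le t\le k$,*

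$$\frac{k-2}{8t}\le\rho_d(k,t)\le d^{O(d)}\,\frac kt .$$

*Proof.* The upper bound follows from Lemmas 3 and 6. Two singletons at distance $\sqrt2$ form a $(2,1,1,1)$-donor, so Lemma 5 gives the lower bound. □

### 3.4 Arbitrary Dimension

Without a bound on $d$, we replace packing by counting pairs of clusters.

**Lemma 7.** *In any dimension, $\varepsilon=\frac1{640}\sqrt{t/k}$ is adequate.*

*Proof.* Suppose not. Here $\gamma=\frac1{16}\sqrt{t/k}\le\frac1{16}$. In each column of $\Pi$, delete the first nonzero entry, and then the $t-1$ largest of the others (all of them, if there are fewer). By Lemma 4(a), this removes at most $1/2+\gamma$ from the column, and every surviving entry is at most $\theta=\gamma/(t-1)$. By Lemma 3, the surviving column sums $c_j$ satisfy $\sum_jc_j>3s/8$.

With all indices ranging over the original matrix $\Pi$, consider

$$Q=\sum_{i<h}\ \sum_{j:\,\pi_{ij}>0}\pi_{hj}.$$

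Lemma 4(b) gives $Q\le\gamma s^2/2$.

Let $y_1,y_2,\dots$ be the positive survivors of column $j$, in order. At least $a$ nonzero entries precede $y_a$, and $a\ge(y_1+\dots+y_a)/\theta$. So this column contributes at least $\sum_aay_a\ge c_j^2/(2\theta)$ to $Q$. By Cauchy–Schwarz, $Q\ge9s/(128\theta)$.

Together, the two bounds give $\gamma^2\ge9(t-1)/(64s)\ge6t/(64k)$. This contradicts $\gamma^2=t/(256k)$. □

The count suggests what an extremal donor should look like when $t$ is small. Each cluster should be spread over about $\sqrt k$ optimum centers, and any two clusters should share very few of them. We obtain this pattern from affine subspaces over a finite field.

Fix a prime $r$ with $100t^2\le r\le200t^2$ and an integer $g\ge6$. For the rest of this subsection, put

$$h=g^2,\qquad m=r^h,\qquad L=hr^g .$$

**Lemma 8.** *There are vectors $v_1,\dots,v_L\in\mathbb F_r^{2h}$ and a family $\mathcal I$ of $2m$ subsets of $\{1,\dots,L\}$, each of size $h$, with the following properties.*

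*(a) For distinct $I,I'\in\mathcal I$, the vectors indexed by $I\cup I'$ span a subspace of codimension less than $3g$.*

*(b) For $I\in\mathcal I$ and distinct $c,c'\notin I$, the vectors indexed by $I\cup\{c,c'\}$ are linearly independent.*

*Proof.* We start from the polynomial designs of [13]. Identify the index set with $Z\times\mathbb F_{r^g}$, where $Z\subseteq\mathbb F_{r^g}$ has $h$ elements. The graphs over $Z$ of the polynomials of degree at most $g$ are $mr^g$ sets of size $h$. Any two share at most $g$ indices. Choose the vectors independently and uniformly at random.

There are at most $4r^{3g(2h-3g)}$ subspaces of codimension $3g$, and $|I\cup I'|\ge2h-g$. So a given pair violates (a) with probability at most

$$4r^{3g(2h-3g)}\,r^{-3g(2h-g)}=4r^{-6h}.$$

There are at most $r^{4h}$ pairs. Hence (a) holds for all of them with probability greater than $1/2$.

A given set violates (b) with probability at most $L^2r^{2-h}=g^4r^{2g+2-g^2}\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the sets satisfy (b). Some choice of vectors has both properties, and we keep $2m$ sets satisfying (b). □

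For $I\in\mathcal I$ and $y\in\mathbb F_r^I$, define the *flat*

$$F=\{x\in\mathbb F_r^{2h}: v_c\cdot x=y_c\text{ for all }c\in I\}.$$

There are $2m^2$ flats in a space of $m^2$ elements. Each flat has $m$ elements, and any two share at most $r^{3g}$.

We now pass to Euclidean space. For $a\in\mathbb F_r$, let $w_a\in\mathbb R^r$ be the $a$-th coordinate vector minus $(1/r,\dots,1/r)$. Define

$$\Phi(x)=(w_{v_1\cdot x},\dots,w_{v_L\cdot x})\in\mathbb R^{rL}.$$

Let $z_F$ have block $w_{y_c}$ for $c\in I$ and zero blocks elsewhere. With $\eta=r^{5g}/m\le1$, the cluster associated with $F$ is

$$S_F=\{\Phi(x)+\eta z_F: x\in F\}.$$

**Lemma 9.** *These clusters form a $(2m^2,\ m^2,\ m/10,\ 2mhr^{10g})$-donor.*

*Proof.* The $m^2$ centers $\Phi(x)$ give an error of at most $2m^3\eta^2h=2mhr^{10g}$. This proves (D2).

For (D1), we first record two estimates. If $x$ is uniform in $F$, the values $v_c\cdot x$ with $c\notin I$ are uniform and pairwise independent, by Lemma 8(b). So $S_F$ has centroid $q_F=(1+\eta)z_F$, and its covariance matrix is block diagonal with operator norm $1/r$. By Cauchy–Schwarz,

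$$\Big\|\sum_{p\in X}(p-q_F)\Big\|^2\le|X|\,m/r\qquad\text{for all }X\subseteq S_F. \tag{3}$$

All the $z_F$ have the same norm, and $\|z_F-z_{F'}\|^2\ge2(1-1/r)\ge1$ for $F\ne F'$. The product $\Phi(x)\cdot z_F$ equals the number of equations of $F$ satisfied by $x$, minus $h/r$. Therefore, for $p=\Phi(x)+\eta z_F\in S_F$ and $F'\ne F$,

$$\|p-q_{F'}\|^2-\|p-q_F\|^2=2(1+\eta)\,p\cdot(z_F-z_{F'})\ge\begin{cases}\eta&\text{if }x\in F',\\2+\eta&\text{if }x\notin F'.\end{cases} \tag{4}$$

Take $u\le t$ clusters and any partition of their union into at most $u$ parts. Let $\Delta$ be the new error minus the original error. We begin with a covariance argument of the kind used in [11].

Label each part $B$ by a flat $F(B)$, among the $u$ chosen ones, whose centroid is nearest to $\bar B$. Then $\|q_F-q_{F(B)}\|\le2\|q_F-\bar B\|$ for every chosen $F$. Call a point of $S_F\cap B$ *moved* if $F(B)\ne F$. Let $N$ be the number of moved points, and put

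$$Y=\sum_{F,B}|S_F\cap B|\,\|q_F-q_{F(B)}\|^2\ \ge N .$$

There are at most $t^2$ nonempty pieces $X=S_F\cap B$. Summing over them and using (3),

$$\begin{aligned}\Delta&=\sum_X|X|\bigl(\|\bar X-\bar B\|^2-\|\bar X-q_F\|^2\bigr)\\&\ge\sum_X|X|\bigl(\tfrac12\|q_F-\bar B\|^2-2\|\bar X-q_F\|^2\bigr)\ \ge\ \frac Y8-\frac m{50}.\end{aligned} \tag{5}$$

If there are at most $u-j$ parts, with $j\ge1$, then at least $j$ chosen flats are not labels. Thus $N\ge jm$ and $\Delta\ge jm/10$, as (D1) requires.

It remains to show that $\Delta\le0$ forces the original partition. If $\Delta\le0$, then (5) gives $N\le Y\le4m/25$. So each chosen flat labels exactly one part $B_F$, and $|B_F|\ge m/2$. Let $C$ be the sum of the left side of (4) over the moved points, with $F'$ the new label. Put $D_F=\sum_{p\in B_F}(p-q_F)$. By (1),

$$0\ge\Delta=C-\sum_F\frac{\|D_F\|^2}{|B_F|},\qquad\text{so}\qquad C\le\frac2m\Big(\sum_F\|D_F\|\Big)^2. \tag{6}$$

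The vector $D_F$ is the sum of $p-q_F$ over the points entering $S_F$, minus the same sum over those leaving it. Let $N_{FF'}$ count the points moved from $F$ to $F'$. By (3) and Cauchy–Schwarz,

$$\sum_F\|D_F\|\le\sum_{F\ne F'}\Bigl(2\sqrt{N_{FF'}m/r}+N_{FF'}\|q_F-q_{F'}\|\Bigr)\le2t\sqrt{Nm/r}+\sqrt{NY}\le\tfrac35\sqrt{Nm}.$$

Hence $C\le N$. At most $N_0=t^2r^{3g}$ moved points fall under the first case of (4), so $C\ge2(N-N_0)$. We conclude that $N\le2N_0$.

Finally, all points and centroids have norm at most $2\sqrt L$, so $\sum_F\|D_F\|\le8N\sqrt L$. By (4) and (6),

$$\eta N\le C\le\frac{128LN^2}{m}\le\frac{256LN_0}{m}\,N .$$

But $256LN_0=256ht^2r^{4g}<r^{5g}=\eta m$. Therefore $N=0$. □

**Theorem 2.** *For $3\le t\le k$,*

$$k^2\exp\bigl(-46\sqrt{\ln k\ln t}\bigr)\le\rho(k,t)\le O(k^2/t^2).$$

*In particular, $\rho(k,t)=k^{2-o(1)}$ if $3\le t=k^{o(1)}$.*

*Proof.* The upper bound follows from Lemmas 3 and 7.

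For the lower bound, note that $\ln r\le7\ln t$. If $k<4r^{72}$, then $\ln k\le511\ln t$, and the stated bound is at most $1$.

Otherwise, let $g\ge6$ be the largest integer with $4r^{2g^2}\le k$. Then $2m^2\le k/2$ and $k<4m^2r^{4g+2}$. Embed the donor of Lemma 9 in dimension $m^2+1\ge rL$. Lemma 5 gives

$$\rho(k,t)\ge\frac{km^2}{320\,t\,h\,r^{10g}}\ge\frac{k^2}{1280\,t\,h\,r^{14g+2}}\ge k^2r^{-16g}.$$

Since $g\ln r\le\sqrt{\frac12\ln k\ln r}$, we have $16g\ln r\le30\sqrt{\ln k\ln t}$. □

### 3.5 Discretization ($d=1$)

We use one known fact. For a finite dataset on the line, the optimum error with $u$ centers is a convex function of the integer $u\ge1$ ([1]; see also [7, Section 2.4]). We combine it with the shifting technique of [8].

**Theorem 3.** *For $3\le t\le k$, we have $\rho_1(k,t)\le1+O(1/t)$. If moreover $k\ge8t$, then $\rho_1(k,t)\ge1+1/(4t)$.*

*Proof.* *Upper bound.* Take $\varepsilon$ from Lemma 6, so that $s\mu=O(f^*)$. Renumber the clusters from left to right, and sort the points with ties broken by cluster. Both the $S_i$ and the $O_j$ are then intervals of the sorted list.

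Put $b=\lfloor t/2\rfloor$. Select the boundaries between $S_i$ and $S_{i+1}$ for $i$ in a uniformly random residue class modulo $b$. They divide the clusters into blocks of at most $b$ clusters.

For a family $B$ of clusters, let $\phi_B(u)$ be the optimum error of their union with $u$ centers. Let $\lambda\ge0$ be the largest value of $\phi_B(|B|)-\phi_B(|B|+1)$ over the blocks, attained at $B^*$. Every block with $|B|\ge2$ satisfies $\phi_B(|B|-1)-\phi_B(|B|)\ge\lambda$. For $B=B^*$ this is convexity, and otherwise it follows from the optimality of the subproblem $B\cup B^*$. By convexity, every block satisfies

$$\phi_B(|B|)\le\phi_B(u)+\lambda(u-|B|)\qquad\text{for all }u\ge1. \tag{7}$$

Also $\lambda\le\mu$. To see this, add to $B^*$ the two clusters that define $\mu$, obtaining an optimally clustered family of at most $b+2\le t$ clusters. One more center saves at least $\lambda$ there, and one fewer costs at most $\mu$. Convexity gives the inequality.

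Say that $O_j$ *crosses* the boundary between $S_i$ and $S_{i+1}$ if it meets both clusters. At most one $O_j$ does so. A crossed boundary is *good* if both clusters are owners and one of them owns the crossing set. Other crossed boundaries are *bad*.

There are at most $3s$ bad boundaries. At most $2s$ of them are adjacent to a non-owner. At any other, the crossing set contains neither adjacent cluster, so it lies within their union. It is then unowned and crosses no other boundary, which leaves at most $s$ possibilities.

Start from the globally optimum assignment and modify it at each selected good boundary. By symmetry, suppose that $S_{i+1}$ owns the crossing set $O_{j'}$ and that $S_i$ owns $O_j$. Then $O_{j'}$ does not extend to the left of $S_i$. Reassign each $p\in S_i\cap O_{j'}$ to $o_j$. By Lemma 2,

$$\|p-o_j\|\le\|p-q_i\|+3\delta_{i,i+1}\le59\|p-o_{j'}\| .$$

This removes the crossing and creates no new one. Each point can be reassigned by only one boundary, so the expected error is at most $(1+59^2/b)f^*$.

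Let $u_B$ be the number of centers now used in block $B$. Then $\sum_Bu_B$ is at most $k$ plus the number of selected bad boundaries. Summing (7) with $u=u_B$ and taking expectations,

$$f\le f^*+\frac{59^2f^*+3s\mu}{b}=\bigl(1+O(1/t)\bigr)f^* .$$

*Lower bound.* Put $\delta=1/(2t)$. Take points $x_1<\dots<x_{2k-1}$ such that $(x_{a+1}-x_a)^2$ equals $2$ for $a=1$, equals $1$ for even $a$, and equals $1-\delta$ for odd $a\ge3$. Consider the partition

$$\{x_1\},\ \{x_2,x_3\},\ \dots,\ \{x_{2k-2},x_{2k-1}\}.$$

Define the *excess* of a part $X$ as $e(X)-(|X|-1)/2$. Among partitions of a given set into a given number of parts, minimizing the error is the same as minimizing the total excess. Our clusters all have excess zero.

A part with $a\ge3$ points has error at least $(1-\delta)(a^3-a)/12$, and hence excess at least $1/2$. The same bound on the excess holds for $\{x_1,x_2\}$ and for any pair of nonconsecutive points. All other parts have excess at least $-\delta/2=-1/(4t)$.

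An optimum partition of a subproblem with at most $t$ clusters therefore uses only singletons and consecutive pairs other than $\{x_1,x_2\}$. Counting points, every point other than $x_1$ must be paired, and this forces the original clusters. So the partition is $t$-optimal.

Its error is $f=(k-1)/2$. Pairing from the left instead, and leaving $x_{2k-1}$ alone, gives $f^*\le1+(k-2)(1-\delta)/2\le k/2$. For $k\ge8t$,

$$f-f^*\ge\frac{(k-2)\delta-1}{2}\ge\frac{k\delta}{4}\ge\frac{f^*}{4t}.\qquad\square$$

## 4 Conclusion

Applying an exact algorithm to all groups of $t$ clusters certifies nothing for $t=2<k$. For every fixed $t\ge3$, it certifies a ratio that is constant on the line, linear in $k$ in each fixed higher dimension, and quadratic in $k$ in general. None of these exponents can be improved.

We have not optimized the constants, and the quadratic example needs very large $k$. In arbitrary dimension, the exact exponent remains open when $t$ is a fixed power of $k$. We have also not bounded the number of improvements needed to reach a $t$-optimal clustering.
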